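# The Minimal Subtype-Switching Probability for Age-Specific Disease Incidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exposure may change the subtype of a disease that would have occurred anyway. The Subtype-Free Average Causal Effect (SF-ACE) depends on the probability of such switching, which is usually left as a sensitivity parameter. We ask how much switching is forced by the ages at diagnosis when the exposure cannot delay the disease. We give the sharp lower bound explicitly, for any number of subtypes, arbitrary covariates, and a prescribed proportion of exceptions to the assumption. The bound can exceed every single-age bound by an arbitrarily large factor. For two subtypes, six explicit inequalities describe the whole identified set and yield sharp SF-ACE bounds. For three subtypes, the set need not be a polytope. Finally, we construct a finite-sample confidence bound that attains the minimax rate adaptively. For $\beta$-smooth incidence densities and no exceptions, this rate is $n^{-\beta/(2\beta+2)}$, slower than the rate for the densities themselves.

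## 1 Introduction

An exposure can raise the risk of a disease subtype by creating new cases, or by converting cases of another subtype. Sasson et al. (2022) named the second phenomenon exposure-induced subtype switching, and introduced the SF-ACE to isolate the first. The SF-ACE is identified under Subtype Monotonicity (S-Monotonicity), which excludes both prevention and switching. Under Disease Monotonicity (D-Monotonicity), which excludes only prevention, it depends on unknown switching probabilities.

Their outcome is disease status at a single age, but cohorts also record the age at diagnosis. In this paper, we ask what the complete incidence curves reveal about switching when D-Monotonicity holds at every age. Because the exposure affects the age at diagnosis, that age cannot be treated as a covariate. Repeating the analysis at each age is not enough either: the curves can prove switching out of a subtype whose total effect is never negative.

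Our main result is a formula for the smallest switching probability that agrees with the data. One cuts the age range into windows, adds the largest deficit of each subtype in each window, and maximizes over the cuts. If a proportion $\varepsilon$ of people may violate the assumption, each window is charged $\varepsilon$. Sampling error can be charged in the same way, and the resulting confidence bound is rate-optimal.

Section 2 illustrates the problem, Section 3 sets out the framework, and Section 4 discusses earlier work. Section 5 contains the results. Section 6 applies them to the example, and Section 7 concludes. All proofs are in the Appendix.

## 2 Problem description

Table 1 describes a hypothetical randomized study.

| Age at diagnosis | Unexposed, subtype 1 | Unexposed, subtype 2 | Exposed, subtype 1 | Exposed, subtype 2 |
|---|---|---|---|---|
| Early | 200 | 20 | 80 | 160 |
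| Late | 60 | 160 | 300 | 40 |
| Total | 260 | 180 | 380 | 200 |

*Table 1: Hypothetical numbers of cases per 100,000 people.*

The totals agree with S-Monotonicity for both subtypes. Suppose now that the exposure never delays a diagnosis. At most 80 of the 200 early unexposed subtype 1 cases can keep their subtype, so at least 120 switch to subtype 2.

Switching in the opposite direction is also forced. The 220 early unexposed cases account for at least 140 of the early exposed subtype 2 cases. At most $20+40$ exposed subtype 2 cases remain for the 160 late unexposed ones, so at least 100 switch to subtype 1. No single-age analysis detects this, because the exposure raises the cumulative risk of subtype 2 at both ages.

## 3 Preliminaries

Let $A\in\{0,1\}$ be the exposure and $X\in\mathbb R^q$ the baseline covariates. Under exposure level $a$, let $T(a)\in(0,\tau]$ be the age at diagnosis, measured from baseline, and let $Y(a)\in\{1,\dots,K\}$ be the subtype. For a person not diagnosed by $\tau$, set $T(a)=\infty$ and $Y(a)=0$. Write $Z(a)=(T(a),Y(a))$.

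We observe $(X,A,T,Y)$ and assume consistency, positivity, and $A\perp Z(a)\mid X$ for $a=0,1$. These assumptions identify
$$F_{ak}(t\mid x)=\Pr[T(a)\le t,\,Y(a)=k\mid X=x],\qquad \Delta_k=F_{1k}-F_{0k}.$$
Thus $\Delta_k$ is the total effect on subtype $k$ as a function of age. Let $F_a=\sum_kF_{ak}$ and $\Delta=\sum_k\Delta_k$. We omit $x$ for averages over $X$.

Let $p_{jk}=\Pr[Y(0)=j,Y(1)=k]$. The overall and subtype-specific switching probabilities are
$$\sigma=\sum_{j,k\ge1,\ j\ne k}p_{jk},\qquad \lambda_j=\frac{1}{F_{0j}(\tau)}\sum_{k\ge1,\ k\ne j}p_{jk}.$$
For $K=2$, $\lambda_1$ and $\lambda_2$ are the sensitivity parameters of Sasson et al.

**Assumption 1.** *Onset Monotonicity (O-Monotonicity): $T(1)\le T(0)$.*

This is D-Monotonicity at every age. It holds, for example, if the earliest of $K$ latent tumors is diagnosed and the exposure delays none of them, however dependent they are. We also allow exceptions.

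**Assumption 2.** *For a given $\varepsilon\ge0$, $\Pr[T(1)>T(0)]\le\varepsilon$.*

A joint law of $(X,A,Z(0),Z(1))$ is *compatible* if it satisfies the stated assumptions and reproduces the observed distribution.

## 4 Review of existing approaches

### 4.1 Bounds for discrete outcomes

With disease status at age $t$ alone and no covariates, the sharp lower bound on switching under D-Monotonicity is $\sum_k\max\{-\Delta_k(t),0\}$. See Wang (2026, Proposition 5) for this bound in a cell-fate setting. More generally, bounds for finitely supported outcomes can be computed by linear programming (e.g., Hashimoto et al., 2026). For semi-competing risks, Nevo and Gorfine (2022) and Zehavi et al. (2025) bound principal effects under assumptions on which events occur at each exposure level.

### 4.2 Ordered couplings

O-Monotonicity is monotone treatment response (Manski, 1997) for one component of the outcome. Nutz and Wang (2022) solved the associated transport problem for scalar outcomes and supermodular costs. Côté and Wang (2026) solved it for the probability that a scalar effect exceeds a threshold. In our problem, the order constraint concerns age while the target concerns an unordered label.

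Two ideas from other fields are close to ours. For $K=2$, cumulative net switching is a path confined between $-\Delta_1$ and $\Delta_2$. The least variation of a confined path is the truncated variation of Ghomrasni and Łochowski (2013, Theorem 8). The case $K=2$, $\varepsilon=0$ of our formula is a version of theirs with a fixed starting point. For finitely many people, minimizing switching resembles offline paging (Belady, 1966), and weighted paging suggested our three-subtype example.

To our knowledge, the general formula, the description of the identified set, and the minimax rates are new.

## 5 The minimal switching probability

### 5.1 The sharp bound

Let $V_0(x)=0$, and for $m\ge1$ define
$$V_m(x)=\sup_{0=t_0\le\dots\le t_m=\tau}\ \sum_{i=1}^m\sum_{k=1}^K\ \sup_{t\in[t_{i-1},t_i]}\{-\Delta_k(t\mid x)\}.$$

**Proposition 1.** *Under Assumption 2,*
$$\sigma\ \ge\ \sigma_\varepsilon:=\sup_{m\ge0}\{\mathbb E[V_m(X)]-m\varepsilon\}.\tag{1}$$
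*A compatible law attains equality if $\varepsilon=0$, or if $F_0(\tau\mid X)+F_1(\tau\mid X)\le1$ almost surely.*

The last condition holds whenever all conditional disease risks are at most one half.

To interpret (1), note that each window supplies one age cutoff per subtype. Give a case one point for each cutoff of its subtype by which it has been diagnosed. An earlier diagnosis of the same subtype loses no points. A switch without delay loses at most one, and a delay loses at most $m$. The average loss is identified, so it bounds $\sigma+m\varepsilon$ from below. Proposition 1 says that these scores yield the best possible bound.

If all the curves $\Delta_k(\cdot\mid x)$ are nonnegative, no switching is forced. In the other direction, Appendix A.5 contains curves with $\sigma_0$ at least $2J$ times the best single-age bound, for arbitrarily large $J$. Appendix A.2 extends (1) to weighted and directed switching.

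### 5.2 The identified set and the SF-ACE

Let $K=2$ and write $\bar k=3-k$. For $j,k\in\{1,2\}$, define
$$L_{0k}=\mathbb E\sup_{0\le t\le\tau}\{F_{1k}(\tau\mid X)-F_{1k}(t\mid X)-F_0(\tau\mid X)+F_0(t\mid X)\},$$
$$L_{jk}=\mathbb E\sup\sum_{i=1}^m\{F_{0\bar j}(s_i\mid X)-F_{1k}(s_i\mid X)+F_{0j}(t_i\mid X)-F_{1\bar k}(t_i\mid X)\}.$$
The second supremum is over $m\ge0$ and $0\le s_1\le t_1\le\dots\le s_m\le t_m\le\tau$.

**Proposition 2.** *Suppose $K=2$ and O-Monotonicity holds. A table $(p_{jk})$ with the identified margins and $p_{10}=p_{20}=0$ arises from a compatible law if and only if*
$$p_{jk}\ge L_{jk},\qquad j=0,1,2,\quad k=1,2.\tag{2}$$
*Each bound is attained, and $p_{12}=L_{12}$ and $p_{21}=L_{21}$ are attained together.*

The identified set of $(\lambda_1,\lambda_2)$ is therefore a possibly degenerate hexagon, however complicated the curves are.

The first sensitivity analysis of Sasson et al. fixes $\lambda_2=0$. Under O-Monotonicity, this choice is compatible with the data exactly when $L_{21}=0$, that is, when almost surely
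$$\Delta_1(s\mid X)+\Delta_2(t\mid X)\ge0\quad\text{for all }s\le t.$$
This condition compares different subtypes at different ages. Table 1 violates it.

The SF-ACE for subtype 1 compares risks in the stratum $\{Y(0),Y(1)\in\{0,1\}\}$. Under O-Monotonicity, it equals $p_{01}/(p_{00}+p_{01}+p_{11})$ on the difference scale and $1+p_{01}/p_{11}$ on the risk ratio scale. Here $p_{00}=1-F_1(\tau)$. Put $U_{01}=\Delta(\tau)-L_{02}$ and $U_{11}=F_{01}(\tau)-L_{12}$.

**Corollary 1.** *Under O-Monotonicity, the following bounds are sharp whenever their denominators are positive:*
$$\frac{L_{01}}{p_{00}+L_{01}+U_{11}}\le \text{SF-ACE}^{(1)}_D\le\frac{U_{01}}{p_{00}+U_{01}+L_{11}},$$
$$1+\frac{L_{01}}{U_{11}}\le \text{SF-ACE}^{(1)}_{RR}\le1+\frac{U_{01}}{L_{11}}.$$
*For $K>2$, sharp bounds for any one subtype are obtained by first merging the others.*

### 5.3 Three subtypes

The joint description in Proposition 2 has no finite linear analogue for three subtypes.

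**Proposition 3.** *For $K=3$, there is an observed distribution without covariates for which the identified set of $(\lambda_1,\lambda_2,\lambda_3)$ under O-Monotonicity is not a polytope and has no coordinatewise smallest element.*

In the construction, one switch out of subtype 1 saves arbitrarily many switches out of the other subtypes. Formula (1) holds despite these trade-offs.

### 5.4 Estimation

Consider a randomized study with $n$ independent people per arm, complete follow-up, and no covariates. For bounded curves $D=(D_1,\dots,D_K)$, let $S(D,\varepsilon)$ be the right side of (1) computed from $D$. With $\widehat{\boldsymbol\Delta}$ denoting the empirical total effects, define
$$\hat\sigma=S(\widehat{\boldsymbol\Delta},\varepsilon+\eta),\qquad \eta=2K\sqrt{\log(4K/\alpha)/(2n)}.$$
This follows the neighborhood approach to one-sided inference of Donoho (1988). An infinite value rejects Assumption 2.

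Fix $K\ge2$, $\tau=1$ and $B>0$. Let $\mathcal F_\beta$ consist of the observed distributions for which:

- $\Delta(t)\ge0$ for all $t$, and $F_0(1)+F_1(1)\le1$;
- every $F_{ak}$ has a density with $\beta$-Hölder norm at most $B$ (supremum norm if $\beta=0$).

Put
$$R_n=n^{-1/2}\,(\varepsilon+n^{-1/2})^{-1/(\beta+1)}.$$

**Proposition 4.** *Let $\beta\ge0$.*

*(a) Under Assumption 2, with probability at least $1-\alpha$, $\sigma_{\varepsilon+2\eta}\le\hat\sigma\le\sigma_\varepsilon\le\sigma$.*

*(b) For every distribution in $\mathcal F_\beta$, on the same event, $\sigma_\varepsilon-\hat\sigma\le CR_n$.*

*(c) If $\varepsilon+n^{-1/2}\le c$, every estimator $\tilde\sigma$ satisfies*
$$\sup_{\mathcal F_\beta}\Pr(|\tilde\sigma-\sigma_\varepsilon|\ge cR_n)\ge1/3.$$

*The constants $c,C>0$ depend only on $K,\beta,B,\alpha$.*

Thus $\hat\sigma$ attains the minimax rate in probability without knowledge of $\beta$. For $\varepsilon=0$, the rate is $n^{-\beta/(2\beta+2)}$, compared with $n^{-\beta/(2\beta+1)}$ for density estimation (Tsybakov, 2009). The reason is that a small error in the overall effect $\Delta$ is repeated in every window. For any fixed $\varepsilon>0$, the rate over $\mathcal F_\beta$ is $n^{-1/2}$.

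## 6 Numerical illustration

For Table 1, in cases per 100,000, Proposition 1 gives
$$\sigma_\varepsilon=\max\{0,\ 120-\varepsilon,\ 220-2\varepsilon\}.$$
Under O-Monotonicity, at least half of the 440 unexposed cases would therefore change subtype if exposed. The constants in Proposition 2 are
$$(L_{01},L_{02},L_{11},L_{12},L_{21},L_{22})=(80,0,60,120,100,0).$$

| Quantity | Totals, S-Monotonicity | Totals, D-Monotonicity | Ages, O-Monotonicity |
|---|---|---|---|
| $\lambda_1$ | 0 | [0, 0.77] | [0.46, 0.77] |
| $\lambda_2$ | 0 | [0, 1] | [0.56, 1] |
| $\text{SF-ACE}^{(1)}_{RR}$ | 1.46 | [1, 3.33] | [1.57, 3.33] |
| $\text{SF-ACE}^{(1)}_D$ | 120.2 | [0, 140.5] | [80.3, 140.5] |
| $\text{SF-ACE}^{(2)}_D$ | 20.1 | [0, 140.6] | [0, 60.3] |

*Table 2: Identified values and sharp bounds. Differences are per 100,000 people.*

The ages exclude the risk ratio obtained under S-Monotonicity. They also show that the difference-scale effect is larger for subtype 1, which the totals leave open under D-Monotonicity.

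## 7 Discussion

Ages at diagnosis restrict switching only through a link between the two potential ages. The link used here is stronger than D-Monotonicity at the end of follow-up, so we suggest reporting $\sigma_\varepsilon$ over a range of $\varepsilon$.

We have not analyzed cohort data. If smoking raises the conditional risk of both colorectal cancer subtypes at all ages, the minimal switching probability in that application is zero. Screening trials may be a more informative setting, because screening is designed to advance diagnosis and can change the stage or grade that is found. Censoring, missing subtypes, and minimax rates with continuous covariates remain to be studied.

## Appendix A: Proofs and additional theory

### A.1 Reduction to finite support

For $r=1,2,\dots$, round finite ages up to multiples of $\tau2^{-r}$. Replace $X$ by its cell in the partition formed by the dyadic cubes of side $2^{-r}$ in $[-r,r)^q$ and their complement. Call this the $r$th *coarse problem*. Coarsening preserves Assumption 2, the table $(p_{jk})$, and the condition $F_0+F_1\le1$.

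**Lemma A.1.** *If $p^r$ is a compatible table for the $r$th coarse problem, every limit point of $(p^r)$ is compatible for the original problem.*

*Proof.* Draw a cell and two coarse outcomes from a law with table $p^r$. Draw $(X,Z(0))$ from its identified law, conditional on the cell and the first coarse outcome. Draw $(X',Z(1))$ likewise, using the second.

The two pairs have fixed marginal laws, so their joint laws are tight. Represent age $\infty$ by $\tau+1$, and take a weakly convergent subsequence along which $p^r$ tends to the given limit point.

For $c>0$, the sets $\{|X-X'|>c\}$ and $\{T(1)>T(0)+c\}$ are open. For large $r$, their probabilities are $o(1)$ and at most $\varepsilon$, respectively. By the portmanteau theorem, the limit has $X=X'$ and satisfies Assumption 2. It has the required table because the subtypes are discrete. Finally, draw $A$ from its observed law given $X$, independently of the potential outcomes. ∎

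### A.2 Proof of Proposition 1

We prove a weighted version. Let $d(j,k)$, $1\le j,k\le K$, be nonnegative integers with $d(j,j)=0$ and $d(j,l)\le d(j,k)+d(k,l)$. Symmetry is not required. Set $d=0$ when either argument is zero.

A *$d$-array* with $m$ rows consists of ages $s_{ik}\in[0,\tau]$ such that
$$s_{ij}\le s_{i'k}\quad\text{whenever } i'\ge i+d(j,k).$$
Let $V_m^d(x)$ be the supremum of $-\sum_{i,k}\Delta_k(s_{ik}\mid x)$ over these arrays. By right-continuity, dyadic multiples of $\tau$ suffice, so $V^d_m$ is measurable. Adding a first row of zeros shows that it is nondecreasing in $m$.

**Proposition A.1.** *Under Assumption 2,*
$$\mathbb E\,d(Y(0),Y(1))\ge\sup_{m\ge0}\{\mathbb E[V^d_m(X)]-m\varepsilon\}.\tag{A.1}$$
*Equality is attained under either condition of Proposition 1.*

For $d(j,k)=1\{j\ne k\}$, the array condition says that successive rows lie in successive windows. This case is Proposition 1.

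*Proof.* **Validity.** Given an array, define the score $N(t,k)=\#\{i:t\le s_{ik}\}$, with $N(\infty,0)=0$. Then
$$N(Z(0))-N(Z(1))\le d(Y(0),Y(1))+m\,1\{T(1)>T(0)\}.\tag{A.2}$$
This is immediate if $Y(0)=0$ or $T(1)>T(0)$. Otherwise, let the subtypes be $j$ and $k$. Each row $i\le m-d(j,k)$ counted for $Z(0)$ gives a row $i+d(j,k)$ counted for $Z(1)$, which proves (A.2).

The left side of (A.2) has conditional mean $-\sum_{i,k}\Delta_k(s_{ik}\mid x)$. Maximizing over arrays and averaging over $X$ gives (A.1).

**A linear program.** Consider a coarse problem. Let $z=(t,j)$ and $z'=(t',k)$ range over grid ages and nonzero subtypes, and put $\mu_{ax}(z)=\Pr[X=x,Z(a)=z]$. Introduce variables $\gamma_x(z,z')\ge0$ for $t'\le t$, and $\delta_x(z)\ge0$. Minimize $\sum\gamma_x(z,z')d(j,k)$ subject to
$$\sum_{z'}\gamma_x(z,z')+\delta_x(z)=\mu_{0x}(z),\qquad \sum_z\gamma_x(z,z')\le\mu_{1x}(z'),\qquad \sum_{x,z}\delta_x(z)\le\varepsilon.$$
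The true law supplies a feasible point, with $\delta$ recording the delayed cases.

Conversely, each feasible point gives a compatible law with the same cost. Pair cases according to $\gamma_x$, and pair the mass $\delta_x$ with $Y(1)=0$. The latter is possible because either $\delta_x=0$ or $F_0(\tau\mid x)\le1-F_1(\tau\mid x)$. Pair all remaining exposed mass with $Y(0)=0$.

**The dual.** By linear programming duality, the optimal cost equals
$$\sum f_x(z)\mu_{0x}(z)-\sum g_x(z)\mu_{1x}(z)-\rho\varepsilon$$
for some $g_x\ge0$, $\rho\ge0$ and $f_x\le\rho$ satisfying $f_x(t,j)\le g_x(t',k)+d(j,k)$ for $t'\le t$. Define
$$\phi_x(t,j)=\min\Big\{\rho,\ \min_{t'\le t,\,k}\,[g_x(t',k)+d(j,k)]\Big\}.$$
Then $f_x\le\phi_x\le g_x$, so the optimal cost is at most $\sum\phi_x(\mu_{0x}-\mu_{1x})-\rho\varepsilon$. Moreover, $\phi_x$ lies in $[0,\rho]$, is nonincreasing in $t$, and satisfies $\phi_x(t,j)\le\phi_x(t,k)+d(j,k)$.

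**Rounding.** Since $\int_0^1\lfloor y+u\rfloor\,du=y$, there is a $u\in[0,1)$ for which $N_x=\lfloor\phi_x+u\rfloor$ and $m=\lfloor\rho+u\rfloor$ satisfy
$$\text{optimal cost}\le\sum N_x(\mu_{0x}-\mu_{1x})-m\varepsilon.\tag{A.3}$$
The function $N_x$ takes values in $\{0,\dots,m\}$ and is nonincreasing in $t$. Because $d$ is integer-valued, $N_x(t,j)\le N_x(t,k)+d(j,k)$.

For each $x$, let $s_{ik}$ be the largest grid age with $N_x(t,k)\ge m+1-i$, or zero if there is none. If $s_{ij}>0$ and $i'\ge i+d(j,k)$, then $N_x(s_{ij},k)\ge m+1-i'$, so $s_{ij}\le s_{i'k}$. Hence these ages form a $d$-array, and its score is $N_x$.

At grid ages, the coarse curves are cell averages of the original curves. The right side of (A.3) is therefore at most $\mathbb E[V_m^d(X)]-m\varepsilon$, computed in the original problem. Every coarse problem thus has a compatible table whose cost is at most the right side of (A.1). Lemma A.1 completes the proof. ∎

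### A.3 Proofs of Proposition 2 and Corollary 1

**Necessity.** Apply Proposition A.1 with $\varepsilon=0$, $d(1,2)=1$ and $d(2,1)=0$. The array condition becomes $s_{i2}\le s_{i1}\le s_{i+1,2}$. By monotone convergence, the minimum of $p_{12}$ is $L_{12}$. O-Monotonicity is unaffected by relabeling the subtypes at one exposure level, so the minimum of $p_{jk}$ is $L_{jk}$ for all $j,k\ge1$.

A person with $Y(1)=k$ and $T(1)\in(t,\tau]$ has either $Y(0)=0$ or $T(0)\in(t,\tau]$. Applying this conditionally on $X$ gives $p_{0k}\ge L_{0k}$.

**Shape of the set.** Write $u=p_{12}$ and $v=p_{21}$. The margins give
$$p_{11}=F_{01}(\tau)-u,\quad p_{22}=F_{02}(\tau)-v,\quad p_{01}=\Delta_1(\tau)+u-v,\quad p_{02}=\Delta_2(\tau)-u+v.\tag{A.4}$$
Condition on one cell of a coarse problem. Index the ages by integers, and let $f_{0j}(t)$ be the jump of $F_{0j}$ at $t$. Let $u_t$ and $v_t$ be the parts of $u$ and $v$ with $T(0)=t$. They are realizable if and only if
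$$0\le u_t\le f_{01}(t),\quad 0\le v_t\le f_{02}(t),\quad -\Delta_1(t)\le D_t:=\sum_{s\le t}(u_s-v_s)\le\Delta_2(t).\tag{A.5}$$
Indeed, the unexposed cases assigned to exposed subtypes 1 and 2 have cumulative masses $F_{01}(t)-D_t$ and $F_{02}(t)+D_t$. These cannot exceed $F_{11}(t)$ and $F_{12}(t)$. If they do not, pairing in order of age within each exposed subtype respects O-Monotonicity.

System (A.5) is a flow problem. A source with supply $u$ sends $u_t$ to node $t$. Node $t$ sends $v_t$ to a sink with demand $v$, and sends $D_t$ to node $t+1$. A node after the last age has demand $u-v$.

By the theorem of Hoffman (1960), a flow exists exactly when every node set has net supply at most the sum of the upper bounds on its outgoing arcs minus the sum of the lower bounds on its incoming arcs. Here every net supply is one of $0,\pm u,\pm v,\pm(u-v)$. The feasible pairs are therefore described by upper and lower bounds on $u$, $v$ and $u-v$.

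Averaging over cells preserves this form, because every edge of a Minkowski sum of planar polygons is parallel to an edge of a summand. This includes points and segments. By (A.4), the coarse identified set is $\{p:p_{jk}\ge c_{jk}\}$, where $c_{jk}$ is the minimum of $p_{jk}$ over that set.

**Sufficiency.** Coarsening preserves tables, so $c_{jk}\le L_{jk}$ for $j\ge1$. For $j=0$, define within each cell
$$D^*_0=0,\qquad D^*_t=\min\{D^*_{t-1}+f_{01}(t),\ \Delta_2(t)\}.$$
The increments lie in $[-f_{02}(t),f_{01}(t)]$, because $D^*_{t-1}\le\Delta_2(t-1)\le\Delta_2(t)+f_{02}(t)$. By induction, $D^*$ dominates every feasible path, so $D^*\ge-\Delta_1$. Hence $D^*$ is feasible.

Its final value is $\min_s\{\Delta_2(s)+F_{01}(\tau)-F_{01}(s)\}$. By (A.4), it gives
$$p_{02}=\max_s\{F_{12}(\tau)-F_{12}(s)-F_0(\tau)+F_0(s)\}.$$
Averaging over cells and using Jensen's inequality yields $c_{02}\le L_{02}$. By symmetry, $c_{01}\le L_{01}$. A table satisfying (2) is therefore compatible in every coarse problem, and hence compatible by Lemma A.1.

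Applying the same lemma to coarse minimizers shows that each $L_{0k}$ is attained. Bounds on $u$, $v$ and $u-v$ are preserved under coordinatewise minima, so $L_{12}$ and $L_{21}$ are attained together. ∎

**Proof of Corollary 1.** Put $U_{21}=F_{02}(\tau)-L_{22}$. By (2), the column $(p_{01},p_{11},p_{21})$ ranges over all vectors with sum $F_{11}(\tau)$ and $L_{j1}\le p_{j1}\le U_{j1}$. Every endpoint is attained.

Attainment of $U_{11}$ and of $L_{01}$ gives, respectively, the two inequalities
$$L_{21}\le F_{11}(\tau)-L_{01}-U_{11}\le U_{21}.$$
Thus $(p_{01},p_{11})=(L_{01},U_{11})$ is attainable. The same argument applies to $(U_{01},L_{11})$. Both effects are nondecreasing in $p_{01}$ and nonincreasing in $p_{11}$, which proves the bounds and their sharpness.

Merging the other subtypes leaves the effects unchanged. Any compatible law for the merged outcome extends to the original outcome by drawing the original subtypes from their identified conditional laws. ∎

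### A.4 Proof of Proposition 3

Place blocks $h=1,2,\dots$ one after another in $(0,\tau)$. Block $h$ has ages labeled $1,\dots,2h+1$, and each of the following atoms has mass $w_h=2^{-h}/20$:

- *Exposed:* subtype 1 at age 1, and subtypes $2,3,\dots,2,3$ at ages $1,\dots,2h$.
- *Unexposed:* subtypes $3,2,\dots,3,2$ at ages $1,\dots,2h$, and subtype 1 at age $2h+1$.

Everyone else is disease-free. Under O-Monotonicity, $\Pr[T(1)\le t<T(0)]=\Delta(t)$, which vanishes between blocks. Cases are therefore paired within blocks.

In block $h$, let $uw_h$ be the mass switching out of subtype 1, and $vw_h$ the mass switching out of subtypes 2 and 3. Pairing the two subtype 1 atoms, and all other atoms at equal ages, gives $(u,v)=(0,2h)$. Alternatively, pair the first unexposed atom with exposed subtype 1, and each later one with the remaining exposed atom at the preceding age. This gives $(u,v)=(1,1)$.

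For an arbitrary compatible law, remove the mass $(1-u)w_h$ that has subtype 1 at both exposure levels. In units of $w_h$, the remaining total effects are $(u,1,-1)$ at odd ages below $2h$ and $(u,0,0)$ at ages $2,4,\dots,2h$. They vanish at age $2h+1$ and just before the block, which we label age 0.

Apply (A.2) with the windows $[0,1],\dots,[2h-2,2h-1],[2h-1,2h+1]$. The first and last contribute 1 each, and the others contribute $1-u$ each. Hence $u+v\ge2h-(2h-2)u$. Since $0\le u\le1$, for every $c\ge0$,
$$cu+v\ge 2h+(c+1-2h)u\ge\min\{2h,c+1\}.$$
One of the two pairings above attains this bound. Summing over blocks,
$$\min\{c\lambda_1F_{01}(\tau)+\lambda_2F_{02}(\tau)+\lambda_3F_{03}(\tau)\}=\sum_{h\ge1}w_h\min\{2h,c+1\}.$$
The right side has a kink at every odd positive integer $c$. A polytope would give finitely many kinks, and a smallest element would give none. ∎

### A.5 Proof of Proposition 4

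Write $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_K)$ and $\|D\|=\sum_k\sup_t|D_k(t)|$. Perturbing the curves by at most $h$ in this norm changes each row's contribution by at most $h$. Thus
$$\|D-D'\|\le h\quad\Longrightarrow\quad S(D',\varepsilon+h)\le S(D,\varepsilon).\tag{A.6}$$

**Part (a).** The inequality of Massart (1990) gives $\Pr(\sup_t|\hat F_{ak}-F_{ak}|>u)\le2e^{-2nu^2}$. A union bound over the $2K$ curves gives $\|\widehat{\boldsymbol\Delta}-\boldsymbol\Delta\|\le\eta$ with probability at least $1-\alpha$. Apply (A.6) in both directions, and then Proposition 1.

**Part (b).** The function $\varepsilon\mapsto\sigma_\varepsilon$ is convex and nonincreasing, and tends to $\sigma_0$ as $\varepsilon\downarrow0$. Since $\Delta\ge0$, the quantile coupling of the ages satisfies O-Monotonicity, so $0\le\sigma_\varepsilon\le1$. We claim that
$$\sigma_{2h}-\sigma_{4h}\le Ch^{\beta/(\beta+1)},\qquad h>0.\tag{A.7}$$

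It suffices to consider $h\le1$. Taylor approximation on $O(h^{-1/(\beta+1)})$ equal intervals gives piecewise polynomials $P=(P_1,\dots,P_K)$ of degree at most $\lceil\beta\rceil$ with $\|P-\boldsymbol\Delta\|\le h$. Splitting at their turning points partitions $[0,1]$ into $M\le Ch^{-1/(\beta+1)}$ intervals on which all the $P_k$ are monotone. Also, $\sum_kP_k\ge-h$.

Take an array with $m\ge2M$ rows in successive windows. Each boundary between intervals is straddled by at most one row. At least $M+1$ rows therefore lie within single intervals, so two consecutive rows $i,i+1$ lie in the same interval.

Choose an age $t$ separating these two rows. Merge them by keeping, for each $k$, the cutoff with the smaller value of $P_k$. By monotonicity, the objective defining $S(P,h)$ changes by
$$h+\sum_k\max\{P_k(s_{ik}),P_k(s_{i+1,k})\}\ \ge\ h+\sum_kP_k(t)\ \ge\ 0.$$
Fewer than $2M$ rows thus suffice for $S(P,h)$. Together with (A.6), this gives
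$$\sigma_{2h}\le S(P,h)\le S(P,5h)+8Mh\le\sigma_{4h}+8Mh,$$
which proves (A.7).

If $\varepsilon\ge\eta$, convexity and (A.7) give
$$\sigma_\varepsilon-\sigma_{\varepsilon+2\eta}\le\frac{4\eta}{\varepsilon}(\sigma_{\varepsilon/2}-\sigma_\varepsilon)\le C\eta\,\varepsilon^{-1/(\beta+1)}.$$
If $\varepsilon<\eta$, the difference is at most $\sigma_0-\sigma_{3\eta}\le C\eta^{\beta/(\beta+1)}$. This follows by summing (A.7) dyadically when $\beta>0$, and from $\sigma_0\le1$ when $\beta=0$. Both bounds are $O(R_n)$, so (b) follows from (a).

**Part (c).** We construct two distributions in which only subtypes 1 and 2 occur. Put $b=\min\{B/2,1/8\}$, $H=\varepsilon+n^{-1/2}$ and $\delta=\kappa n^{-1/2}$, where $\kappa\in(0,1/2]$ is a small constant.

Let $\psi$ vanish on $[0,1/2]$. On $[1/2,1]$, let it consist of $J$ rescaled copies of a fixed smooth unimodal bump, each of width $1/(2J)$ and height $H$. The Hölder norm of $\psi'$ is at most $CHJ^{\beta+1}$. For small $H$, we can choose an integer $J\ge1$ of order $H^{-1/(\beta+1)}$ that makes this norm at most $b/4$.

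Fix a smooth nondecreasing $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1/2,1]$. For $\omega\in\{0,1\}$, set
$$F_{01}(t)=F_{02}(t)=bt,\qquad F_{11}(t)=bt-\psi(t),\qquad F_{12}(t)=bt+\psi(t)+\omega\delta\chi(t).$$
For small $\kappa$, both distributions belong to $\mathcal F_\beta$.

For $\omega=0$, the rising and falling halves of the bumps supply $2J$ rows, so
$$\sigma_\varepsilon\ge2J(H-\varepsilon).$$
The best single-age bound for these curves is $H$, which also proves the claim in Section 5.1.

For $\omega=1$, row $i$ contributes
$$\psi(s_{i1})-\psi(s_{i2})-\delta\chi(s_{i2})-\varepsilon.$$
Let $\tilde\psi=\min\{\psi,H-\varepsilon-\delta\}$, so that $0\le\psi-\tilde\psi\le\varepsilon+\delta$. There are three cases:

- If $s_{i2}\ge1/2$, the contribution is at most $|\tilde\psi(s_{i1})-\tilde\psi(s_{i2})|$.
- If both cutoffs are below $1/2$, it is nonpositive.
- If $s_{i2}<1/2\le s_{i1}$, it exceeds the first bound by at most $\delta$. This occurs in at most one row.

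The rows are ordered, and $\tilde\psi$ has total variation $2J(H-\varepsilon-\delta)$. Hence
$$\sigma_\varepsilon\le2J(H-\varepsilon-\delta)+\delta.$$
The two values of $\sigma_\varepsilon$ therefore differ by at least $J\delta$, which is of order $R_n$.

The unexposed arms have the same law. For $\omega=0$, the exposed subtype 2 density and the disease-free probability are bounded away from zero. The chi-squared divergence per exposed observation is therefore at most $C\delta^2$, and that of the full samples is at most $e^{C\kappa^2}-1$. For small $\kappa$, their total variation distance is at most $1/3$.

Every test between the two distributions then errs with probability at least $1/3$ under one of them. Applying this to the test that selects the value of $\sigma_\varepsilon$ nearer to $\tilde\sigma$ proves (c). ∎
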